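# One Inequality, Used Twice: A Short Proof of the CAPO Rewrite-Oracle Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

CAPO optimizes a system prompt under constraints by alternating pool-based rewrites with projected multiplier updates. Its main guarantee, due to Dong, Pryzant, Liu, and Jiao, bounds the Lagrangian gap of the selected prompt and the primal–dual gap of the averaged iterates. The original proof obtains these bounds from two separate arguments, a pool recursion and a regret analysis. We derive both from one smoothness inequality with a one-line proof. Pool selection and dual projection play the same role in it: each replaces a proposed point by one that scores almost as well. The proof is self-contained and preserves every constant. One further corollary recovers the three asymptotic regimes of the original analysis.

## 1 Introduction

A prompt optimizer cannot maximize its Lagrangian exactly. It may pass over the best parent, rewrite it badly, discard a good child, or return the wrong member of its pool. The rewrite-oracle theorem of Dong et al. [2026, Theorem 6.1] quantifies these four errors in a continuous surrogate model and carries them into a primal–dual bound.

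The original proof has four stages. It establishes a contraction for a single child (Proposition A.2) and lifts it to a conditional pool recursion by separating selection events (Lemma A.6). It then performs an independent regret calculation (Theorem A.8(A)) and combines the results (Corollary A.9).

We treat the primal and dual updates as instances of one operation: propose a point, then retain a point that is nearly as good. Our contributions are:

- **One lemma for both updates.** Both bounds follow by substitution into the same deterministic inequality (§4).
- **The full theorem without a pool recursion.** An unselected parent takes a zero step, and pruning and extraction form a single loss. No intermediate contraction result for a child or a pool is needed (§5, Appendices A.2–A.3).
- **One asymptotic bound.** A single corollary replaces the separate analyses of discrete rewrites, constant-step mutations, and diminishing-step mutations (Appendix A.4). The main proof does not depend on it.

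## 2 Related Work

**Constraint-aware prompt optimization.** The model, assumptions, and theorem are those of Dong et al. [2026], whose proof is the only earlier one we know. We reuse their estimates for pruning and extraction and, in the corollary, their estimate for multiplier drift. Statement numbers refer to their August 2026 version.

**Biased gradients and approximate oracles.** The rewrite assumptions are a special case of the Biased ABC condition of Demidovich et al. [2023]. Combining such conditions with smoothness and gradient domination is standard [Polyak, 1963; Karimi et al., 2016; Ajalloeian and Stich, 2020]. The outer bound pairs a best response with a no-regret learner [Freund and Schapire, 1999; Zinkevich, 2003]; see Nedić and Ozdaglar [2009] for primal averaging and Cotter et al. [2018] for approximate oracles. A proof assembled from these works still needs two convergence arguments and a treatment of the pool. We handle all three with one inequality.

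**Smooth potentials.** Applying the same smoothness estimate to an objective or to a squared distance is an old idea, associated with the pseudogradient method of Polyak and Tsypkin [1973]. Cesa-Bianchi and Lugosi [2001] derive regret bounds from smooth potentials, and Tran-Dinh and van Dijk [2022] organize first-order analyses around a common recursion. Our lemma is the classical descent lemma with a loss term. What we add is the observation that this term accounts for CAPO's pruning, extraction, and projection alike.

## 3 Problem Formulation

Let $\Theta\subset\mathbb R^n$ be nonempty, compact, and convex. We identify each prompt with its surrogate image in $\Theta$. Let $\Lambda=[0,\lambda_{\max}]^m$ have Euclidean diameter $D_\Lambda$, and write
$$
J(\theta,\lambda)=R(\theta)-\langle\lambda,g(\theta)\rangle .
$$

Round $t$ starts from a finite nonempty pool $P_t\subset\Theta$ and a multiplier $\lambda_t\in\Lambda$. Randomly selected parents are rewritten, and their children join $P_t$ to form a finite set $M_t\subset\Theta$. Pruning leaves a pool $P_{t+1}\subseteq M_t$, from which a prompt $\theta_t$ is extracted. Finally, for a deterministic step size $\beta_t>0$,
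$$
\lambda_{t+1}=\Pi_\Lambda\bigl(\lambda_t+\beta_tg(\theta_t)\bigr).
$$

Let $z_t$ maximize $J(\cdot,\lambda_t)$ over $P_t$, with ties broken by a fixed rule. The pool gap and the selected-prompt gap are
$$
\Delta_t=\max_\Theta J(\cdot,\lambda_t)-J(z_t,\lambda_t),
\qquad
\delta_t=\max_\Theta J(\cdot,\lambda_t)-J(\theta_t,\lambda_t).
$$
Dong et al. also write $\varepsilon_t^{\mathrm{pr}}$ for $\delta_t$. Put $S_T=\sum_{t=1}^T\beta_t$, and let $\bar\theta_T,\bar\lambda_T$ be the averages of the first $T$ iterates with weights $\beta_t/S_T$. Their primal–dual gap is
$$
\mathcal G_T=\max_{\theta\in\Theta}J(\theta,\bar\lambda_T)-\min_{\lambda\in\Lambda}J(\bar\theta_T,\lambda).
$$

## 4 Proposal and Retention

Consider an update that starts at $x$, proposes $x+u$, and retains $x^+$.

**Lemma 4.1 (Proposal–retention inequality).** *Let $f$ have a $K$-Lipschitz gradient on a convex set containing $x$, $x+u$, and $x^+$. If $f(x^+)\ge f(x+u)-\ell$, then*
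$$
f(x^+)-f(x)\ \ge\ \langle\nabla f(x),u\rangle-\frac K2\|u\|^2-\ell .
$$

*Proof.* We have $f(x+u)-f(x)=\int_0^1\langle\nabla f(x+su),u\rangle\,ds\ge\langle\nabla f(x),u\rangle-\frac K2\|u\|^2$. ∎

If $z_t$ is selected as a parent, let $z_t+d_t$ be its child, or its first child if there are several. Otherwise put $d_t=0$. Then $z_t+d_t\in M_t$ always holds. The proof consists of the following two substitutions.

| | Primal update | Dual update |
|---|---|---|
| Score $f$ | $J(\cdot,\lambda_t)$ | $-\frac12\lVert\cdot-\lambda\rVert^2$, for any $\lambda\in\Lambda$ |
| Start $x$ | $z_t$ | $\lambda_t$ |
| Step $u$ | $d_t$ | $\beta_tg(\theta_t)$ |
| Retained point $x^+$ | $\theta_t$ | $\lambda_{t+1}$ |
| Loss $\ell$ | $\max_{M_t}f-f(\theta_t)$ | $0$ |

## 5 Surrogate Analysis of Both Updates

Appendix A.1 states the assumptions under their original labels. The Lagrangian is $\mu$-strongly concave and $L$-smooth in $\theta$, its range is at most $B_{\max}$, and $\|g\|\le G_g$. The prompt $z_t$ is selected with probability $p_t$. The parameters $\kappa,\epsilon_t,\nu,\sigma_d$ control its rewrite, while $\pi_t$ and $\zeta_t$ control pruning and extraction. Set
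$$
\rho=2\mu\Bigl(\kappa-\frac{L\nu}2\Bigr),\qquad \eta_t=\epsilon_t+\frac L2\sigma_d^2 .
$$

**Theorem 5.1 (Rewrite-oracle reduction; Dong et al., 2026).** *Assume A1–A2, A4–A7, B1–B2, and $\rho>0$.*

**(A) Selected-prompt gap.** *For every $t\ge1$,*
$$
\mathbb E[\delta_t]\le\mathbb E\bigl[(1-\rho p_t)\Delta_t+p_t\eta_t+\pi_tB_{\max}\bigr]+\zeta_t .
$$

**(B) Primal–dual gap.** *For every $T\ge1$,*
$$
\mathbb E[\mathcal G_T]\le\frac{D_\Lambda^2}{2S_T}+\frac{G_g^2\sum_{t=1}^T\beta_t^2}{2S_T}+\frac{\sum_{t=1}^T\beta_t\,\mathbb E[\delta_t]}{S_T}.
$$

**(C) Convergence.** *If the first two terms on the right of (B) tend to zero, then $\limsup_T\mathbb E[\mathcal G_T]\le\limsup_t\mathbb E[\delta_t]$. In particular, $\mathbb E[\delta_t]\to0$ then implies $\mathbb E[\mathcal G_T]\to0$.*

This includes every conclusion of the original theorem. The original also assumes $\rho\le1$ and the existence of a saddle point, neither of which is needed. Appendices A.2 and A.3 contain the complete proof.

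## 6 Limitations

The simplification is structural. The analytic ingredients are classical, the rates are unchanged, and the dual substitution, written out alone, is the familiar squared-distance calculation. Like the original result, the theorem concerns averaged iterates in the surrogate space. It does not show that a particular LLM satisfies B1–B2 or that a returned text prompt is feasible.

## 7 Conclusion

Both CAPO updates propose a point and retain one of comparable score. Scoring by the Lagrangian gives the bound on the selected prompt, and scoring by squared distance gives the primal–dual bound. One smoothness inequality therefore serves both halves of the rewrite-oracle theorem.

## Appendix A: Primal–Dual Analysis from One Inequality

### A.1 Setup and Assumptions

Write $v_t=\nabla_\theta J(z_t,\lambda_t)$, and let $I_t$ indicate that $z_t$ is selected. Let $\mathcal H_t\subseteq\mathcal F_t$ denote the information before and after parent selection. Thus $P_t$, $\lambda_t$, and $\epsilon_t$ are $\mathcal H_t$-measurable, and $I_t$ is $\mathcal F_t$-measurable. The errors $\epsilon_t,\pi_t\ge0$ may be random and are assumed integrable; $\zeta_t\ge0$ is deterministic.

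**A1 (Curvature).** For each $\lambda\in\Lambda$, the function $f=J(\cdot,\lambda)$ has an $L$-Lipschitz gradient on $\Theta$ and is $\mu$-strongly concave, with $\mu>0$:
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle-\frac\mu2\|y-x\|^2\qquad(x,y\in\Theta).
$$

**A2 (Constraint size).** For some $G_g>0$, we have $\|g\|\le G_g$ on $\Theta$.

**A4 (Pruning).** Given $(M_t,\lambda_t)$, a designated maximizer of $J(\cdot,\lambda_t)$ over $M_t$ is discarded with probability at most $\pi_t$.

**A5 (Selection).** The probability $p_t=\mathbb E[I_t\mid\mathcal H_t]$ is at least $p_{\min}>0$. The lower bound is used only in Appendix A.4.

**A6 (Range).** For each $\lambda\in\Lambda$, $\max_\Theta J(\cdot,\lambda)-\min_\Theta J(\cdot,\lambda)\le B_{\max}<\infty$.

**A7 (Extraction).** $\mathbb E\bigl[\max_{P_{t+1}}J(\cdot,\lambda_t)-J(\theta_t,\lambda_t)\mid P_{t+1},\lambda_t\bigr]\le\zeta_t$.

**B1 (Alignment).** $\mathbb E[\langle v_t,d_t\rangle\mid\mathcal F_t]\ge I_t\,(\kappa\|v_t\|^2-\epsilon_t)$, with $\kappa>0$.

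**B2 (Second moment).** $\mathbb E[\|d_t\|^2\mid\mathcal F_t]\le I_t\,(\nu\|v_t\|^2+\sigma_d^2)$, with $\nu\ge0$.

When $I_t=1$, B1–B2 are the original conditions on the rewrite of a selected parent, as applied in Lemma A.6 of Dong et al. When $I_t=0$, both sides vanish, so nothing extra is assumed.

### A.2 Selected-Prompt Error

*Proof of Theorem 5.1(A).* Take $f=J(\cdot,\lambda_t)$ and
$$
\ell_t=\max_{M_t}f-f(\theta_t)=\Bigl(\max_{M_t}f-\max_{P_{t+1}}f\Bigr)+\Bigl(\max_{P_{t+1}}f-f(\theta_t)\Bigr).
$$
The first bracket is at most $B_{\max}$ and vanishes unless the designated maximizer is discarded. Hence $\mathbb E[\ell_t]\le\mathbb E[\pi_t]B_{\max}+\zeta_t$ by A4 and A7. Completing the square in A1 gives
$$
\Delta_t\le\max_{w\in\mathbb R^n}\Bigl(\langle v_t,w\rangle-\frac\mu2\|w\|^2\Bigr)=\frac{\|v_t\|^2}{2\mu}.
$$
Since $z_t+d_t\in M_t$, Lemma 4.1 applies with loss $\ell_t$, and its left side is $f(\theta_t)-f(z_t)=\Delta_t-\delta_t$. Using the lemma, B1–B2, and the preceding display in turn,
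$$
\begin{aligned}
\mathbb E[\Delta_t-\delta_t+\ell_t]
&\ge\mathbb E\Bigl[\langle v_t,d_t\rangle-\frac L2\|d_t\|^2\Bigr]\\
&\ge\mathbb E\Bigl[I_t\Bigl(\frac{\rho}{2\mu}\|v_t\|^2-\eta_t\Bigr)\Bigr]
\ge\mathbb E\bigl[I_t(\rho\Delta_t-\eta_t)\bigr].
\end{aligned}
$$
Conditioning on $\mathcal H_t$ replaces $I_t$ by $p_t$. Rearranging gives (A). ∎

### A.3 Primal–Dual Bound

*Proof of Theorem 5.1(B).* Fix a sample path and any $(\theta,\lambda)\in\Theta\times\Lambda$. Take $f(x)=-\frac12\|x-\lambda\|^2$ on $\mathbb R^m$. Clipping $x_i$ to $[0,\lambda_{\max}]$ cannot move it away from any point of that interval, so projection does not decrease $f$. Lemma 4.1 with $K=1$ and $\ell=0$ gives
$$
f(\lambda_{t+1})-f(\lambda_t)\ge\beta_t\langle\lambda-\lambda_t,g(\theta_t)\rangle-\tfrac12G_g^2\beta_t^2 .
$$
The inner product equals $J(\theta_t,\lambda_t)-J(\theta_t,\lambda)$, which is at least $J(\theta,\lambda_t)-J(\theta_t,\lambda)-\delta_t$. Sum over $t\le T$. Because $-D_\Lambda^2/2\le f\le0$ on $\Lambda$,
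$$
\begin{aligned}
\frac{D_\Lambda^2}2+\frac{G_g^2}2\sum_{t=1}^T\beta_t^2+\sum_{t=1}^T\beta_t\delta_t
&\ge\sum_{t=1}^T\beta_t\bigl(J(\theta,\lambda_t)-J(\theta_t,\lambda)\bigr)\\
&\ge S_T\bigl(J(\theta,\bar\lambda_T)-J(\bar\theta_T,\lambda)\bigr).
\end{aligned}
$$
The last step holds because $J$ is concave in its first argument and affine in its second. Maximize over $(\theta,\lambda)$, divide by $S_T$, and then take expectations. ∎

*Proof of Theorem 5.1(C).* The second term of (B) is at least $G_g^2\beta_1^2/(2S_T)$, so $S_T\to\infty$. For each fixed $k$, the third term is at most $B_{\max}S_k/S_T+\sup_{t>k}\mathbb E[\delta_t]$. Let $T\to\infty$ and then $k\to\infty$. The final assertion follows because $\mathcal G_T\ge0$. ∎

### A.4 Asymptotic Error Propagation

The main theorem is now proved. We finish by recovering the additional asymptotic results in the appendix of Dong et al. Since Appendix A.2 concerns a single round, the parameters $\kappa,\nu,\sigma_d$, and hence $\rho$, may depend on $t$.

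**Corollary A.1 (A common error floor).** *In the setting of Theorem 5.1, let $a_t\in(0,1]$ be deterministic numbers with $a_t\le\rho_tp_t$ almost surely and $\sum_ta_t=\infty$. Put $b_t=\mathbb E[\eta_t+\pi_tB_{\max}]+2G_g^2\beta_t$. Then*
$$
\limsup_t\mathbb E[\delta_t]\le\limsup_t\frac{b_t}{a_t}+\limsup_t\zeta_t .
$$
*Under the step-size condition of Theorem 5.1(C), the same bound holds for $\limsup_T\mathbb E[\mathcal G_T]$.*

*Proof.* Let $r_t=(1-a_t)\mathbb E[\Delta_t]+b_t$. Part (A) gives $\mathbb E[\delta_t]\le r_t+\zeta_t$.

Let $y$ maximize $J(\cdot,\lambda_t)$ over $P_{t+1}$. The proof of (A) applies to $y$ with no extraction loss, so its expected gap at $\lambda_t$ is at most $r_t-2G_g^2\beta_t$. For every $\theta\in\Theta$, replacing $\lambda_t$ by $\lambda_{t+1}$ changes $J(\theta,\cdot)-J(y,\cdot)$ by at most
$$
\|\lambda_{t+1}-\lambda_t\|\,\|g(\theta)-g(y)\|\le2G_g^2\beta_t .
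$$
Thus $\mathbb E[\Delta_{t+1}]\le r_t$, and so $r_t\le(1-a_t)r_{t-1}+b_t$ for $t\ge2$.

For any $c>\limsup_tb_t/a_t$ and all large $t$, this yields $(r_t-c)_+\le(1-a_t)(r_{t-1}-c)_+$. Since $\sum_ta_t=\infty$, we obtain $\limsup_tr_t\le c$, which proves the bound. The last assertion is part (C). ∎

For the following specializations, assume $\sum_t\beta_t=\infty$ and $\sum_t\beta_t^2<\infty$, as Dong et al. do. Then $\beta_t\to0$ and the condition in (C) holds.

**Discrete rewrites.** For constant $\rho\in(0,1]$, take $a_t=\rho p_{\min}$. If the deterministic errors $\eta_t,\pi_t,\zeta_t$ tend to zero, then $\mathbb E[\mathcal G_T]\to0$. This is the convergence claim of their Corollary A.9.

**Stochastic-gradient mutations.** Their Assumption A3 models the child of $z_t$ as $z_t+\alpha_t(v_t+\xi_t)\in\Theta$. Here $0<\alpha_t\le1/L$, and $\xi_t$ has conditional mean zero and conditional second moment at most $\sigma_g^2$. Then B1–B2 hold with $\kappa=\alpha_t$, $\epsilon_t=0$, $\nu=\alpha_t^2$, and $\sigma_d^2=\alpha_t^2\sigma_g^2$, so
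$$
\rho_t=\mu\alpha_t(2-L\alpha_t)\ge\mu\alpha_t,\qquad \eta_t=\tfrac12L\alpha_t^2\sigma_g^2 .
$$
If $\Theta$ is a single point, then $\delta_t=0$ and (C) applies directly. Otherwise $\mu\le L$, and we may take $a_t=\mu\alpha_tp_{\min}\le1$. For constant $\alpha_t=\alpha$, with $\pi_t\le\pi_{\max}$ and $\zeta_t\le\zeta_{\max}$, the corollary gives
$$
\limsup_T\mathbb E[\mathcal G_T]\le\frac{L\alpha\sigma_g^2}{2\mu p_{\min}}+\frac{\pi_{\max}B_{\max}}{\alpha\mu p_{\min}}+\zeta_{\max}.
$$
If instead $\sum_t\alpha_t=\infty$ and each of $\alpha_t$, $\mathbb E[\pi_t]/\alpha_t$, $\beta_t/\alpha_t$, and $\zeta_t$ tends to zero, it gives $\mathbb E[\mathcal G_T]\to0$. These two cases recover their Theorem A.8(B) and (C).
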